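\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}

\title{\LARGE \bf
Inefficient Reinforcement in Coalitional Lotto Games:\\ Effective Budgets and a Square-Root Law for Large Alliances
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}

Allies who face a common adversary lose part of whatever they send one another. In coalitional Blotto games, such losses have been studied for transfers that are fixed before the adversary moves, and they remove all gains in a set of games of positive measure. We study the same lossy transfer when it can be sent after the attack is observed. In our model, $N$ players each defend one contest under General Lotto budget constraints and sign a binding pact. A fraction $\beta$ of each transfer arrives, and the adversary cannot redeploy. For every $N\ge2$ and $\beta>0$, we prove that a mutually beneficial pact exists if and only if every player is attacked in the status quo. Our main result is an exact formula for the effective budget of a player whose expected net aid is capped. The formula is an upper bound for every $N$, and it is attained as $N\to\infty$ when the players are of comparable size. If budgets are also proportional to valuations, the best of all pacts asymptotically multiplies them by an explicit factor $\Gamma(\beta)=1+1.623\ldots\sqrt{\beta}+O(\beta)$, whereas advance transfers gain nothing. For $N$ identical players, we determine the gain up to absolute constants for every $N$ and $\beta$.

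\end{abstract}

\section{Introduction}

Partners under pressure from the same opponent often promise to come to one another's aid. States move troops to an invaded ally, utilities route power to a neighbor whose grid has been struck, and network operators lend capacity to a flooded peer. Such aid is seldom delivered in full. Shah, Paarporn, and Marden \cite{spm} modeled the loss by letting only a fraction $\beta$ of each transfer arrive, and asked when this makes an alliance not worth forming. Their transfers are settled before the opponent moves. In the examples above, aid is sent afterwards, to whoever turns out to need it. \textbf{How much is an inefficient alliance worth when its members can wait to see the attack?}

The setting for this question is the \emph{coalitional} Colonel Blotto game of Kovenock and Roberson \cite{kr12}, in which players fight separate battles against one adversary. Like \cite{spm}, we use the General Lotto formulation \cite{hart, kr21}, in which budgets hold in expectation. A lossless advance transfer can benefit both its donor and its recipient \cite{kr12}. This effect persists under other contest rules and on networks \cite{rr, dbm}, and under uncertainty about budgets \cite{hsm}. It also survives in some games for every $\beta>0$. However, for each $\beta<1$ there is a set of games of positive measure in which no transfer raises even the sum of the payoffs \cite{spm}. Exchanging contests together with budgets, without loss, makes mutual benefit generic for two players, but does not raise the largest possible sum \cite{sm}. In particular, none of these mechanisms raises the sum when budgets are proportional to valuations.

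Other work lets an agent act on an observed allocation. In \cite{reinf}, a public pre-allocation precedes a simultaneous Lotto game. In the game with scouts \cite{scouts}, which is the closest to ours, a defender sees the attack with some probability before allocating, and then either matches it or concedes. In neither model are resources moved once they are in place. Our players must allocate without seeing the attack, and they pay for each later correction through the loss in transit. We call such a correction a \emph{reinforcement}. Throughout, each player holds one contest, the players' agreement is binding, they observe the attack perfectly, and the adversary cannot move again.

Our first contribution, Theorem \ref{thm:mutual}, shows that \textbf{for every $\beta>0$ and every number of players, a mutually beneficial pact exists unless some player is not attacked at all in the status quo.}

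We then turn to the size of the gain. Our main result, Theorem \ref{thm:effective}, gives \textbf{the exact effective budget of each member of a large alliance} of comparably sized players, under pacts that cap each member's expected net aid. The proof turns a player's problem into that of covering points by intervals, whose dual has integer solutions. These solutions are attacks with finitely many levels. Theorem \ref{thm:optimal} deduces the asymptotic optimum over all pacts when budgets are proportional to valuations, and, for all but countably many $\beta$, when they are nearly proportional. \textbf{The optimum multiplies the total budget by an explicit factor $\Gamma(\beta)$ whose excess over $1$ is of order $\sqrt\beta$.} Such an alliance is about 47\% stronger than its members acting alone even if 90\% of every shipment is lost. Finally, Theorem \ref{thm:size} shows that, for identical players, an alliance of order $\beta^{-1/2}$ members is necessary and sufficient for a gain of this order.

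\section{Model}

\subsection{General Lotto Game}

A player with budget $X>0$ and an adversary with budget $a\ge0$ independently choose random allocations $x,y\ge0$ with $\E x\le X$ and $\E y\le a$. The player wins if $x\ge y$. The equilibrium probability of this event is \cite{hart, kr21}
\begin{equation*}
L(X,a)\triangleq\begin{cases} \frac{X}{2a} & X\le a,\\[2pt] 1-\frac{a}{2X} & X>a.\end{cases}
\end{equation*}
Let $B=\max(X,a)$. In equilibrium, each agent allocates either zero or a uniform amount in $[0,2B]$. The player does the latter with probability $X/B$, and the adversary with probability $a/B$. Against a fixed $y$, the player's strategy wins with probability at least
\begin{equation*}
\ell_{X,a}(y)\triangleq\frac XB\Big(1-\frac{y}{2B}\Big).
\end{equation*}
This is the tangent line at $a$ of the convex, differentiable function $L(X,\cdot)$.

\subsection{Coalitional Game with Inefficient Reinforcement}

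Fix an efficiency $\beta\in(0,1]$ and write $q\triangleq1-\beta$. The game has the following stages.

\subsubsection*{Stage 0: Initial Game} There are $N\ge2$ players. Player $i$ has budget $X_i>0$ and a contest with valuation $\phi_i>0$, and the adversary has budget $X_A>0$. We write $G=(\phi,X,X_A)$, $\Phi=\sum_i\phi_i$, and $X_\Sigma=\sum_iX_i$. Since Lotto payoffs depend only on total valuations, giving each player one contest loses nothing in the model of \cite{spm}. Here it ensures that a lone player has nowhere to move resources, so that all gains are due to the alliance.

\subsubsection*{Stage 1: Alliance Formation} The players publicly commit to a pact, which prescribes their behavior in Stages 3 and 4.

\subsubsection*{Stage 2: Adversarial Response} The adversary publicly chooses a \emph{split} $a\in\mathbb R^N_{\ge0}$ with $\sum_ia_i\le X_A$.

\subsubsection*{Stage 3: Allocation} The players and the adversary simultaneously draw $x,y\in\mathbb R^N_{\ge0}$ with $\E x_i\le X_i$ and $\E y_i\le a_i$. Each side may correlate its own coordinates.

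\subsubsection*{Stage 4: Reinforcement and Final Payoffs} The players observe $y$ and move to final positions $\bar x\in\mathbb R^N_{\ge0}$. Define $\psi(x,u)\triangleq u-q\min(x,u)$. The \emph{net aid} of Player $i$ is
\begin{align*}
D(x_i,\bar x_i)&\triangleq(\bar x_i-x_i)^+-\beta(x_i-\bar x_i)^+\\
&=\psi(x_i,\bar x_i)-\beta x_i .
\end{align*}
Only a fraction $\beta$ of what is sent arrives, so we require
\begin{equation}\label{eq:feasible}
\textstyle\sum_iD(x_i,\bar x_i)\le0
\end{equation}
in \emph{every realization}. Player $i$ receives $U_i=\phi_i\Prb(\bar x_i\ge y_i)$, and the adversary receives $\Phi-\sum_iU_i$.

\vspace{.1cm}

A \emph{plan} consists of a random seed that is hidden from the adversary, an allocation $x$ determined by the seed with $\E x_i\le X_i$, and a measurable rule that maps the seed and any $y$ to an $\bar x$ satisfying \eqref{eq:feasible}. A \emph{pact} assigns a plan to every split.

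The advance transfers of \cite{spm} are plans that ignore $y$. For example, to send $\tau$ from Player 2 to Player 1, draw $\bar x$ from the Lotto strategies for the budgets $X_1+\beta\tau$ and $X_2-\tau$, and set
\begin{equation}\label{eq:advance}
x_1=\frac{X_1\bar x_1}{X_1+\beta\tau},\qquad x_2=\bar x_2+\frac{\tau\bar x_1}{X_1+\beta\tau}.
\end{equation}

\subsection{Mutually Beneficial Alliances}

Without an alliance, the players' total payoff is
\begin{equation*}
W(X)\triangleq\min_{a}\textstyle\sum_i\phi_iL(X_i,a_i),
\end{equation*}
where $a$ ranges over splits. If $a$ attains this minimum, then first-order optimality gives
\begin{equation}\label{eq:tangent}
\textstyle\sum_i\phi_i\,\ell_{X_i,a_i}(a'_i)\ge W(X)\quad\text{for every split }a'.
\end{equation}
Fix a minimizer $a^*$, which we call the \emph{status quo}. A pact is \emph{mutually beneficial} if, for some $\varepsilon>0$, every $\varepsilon$-best response of the adversary yields
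$$U_i>\phi_iL(X_i,a^*_i)\quad\text{for all }i.$$
A response consists of a split and a distribution of $y$. We use approximate best responses because exact ones need not exist.

\section{Mutually Beneficial Inefficient Reinforcement}

We first identify the games in which every player can gain.

\begin{theorem}\label{thm:mutual}
Let $N\ge2$ and $\beta\in(0,1]$. A game $G$ has a mutually beneficial pact if and only if $a_i^*>0$ for every $i$.
\end{theorem}

The condition does not involve $\beta$. For two players, it holds throughout Cases 2 and 3 of \cite{spm}, including the games in which no advance transfer raises the sum of the payoffs. The reason is that Lotto strategies leave resources idle, either as a surplus in a contest that is won or as the whole allocation in a contest that is lost. The pact below sends only idle resources, so no player gives up a contest that its own allocation would have won.

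\begin{proof}
If $a_i^*=0$, then Player $i$ already receives $\phi_i$ and cannot gain. For the converse, we build plans that act like a larger budget, and then combine them into a pact.

\subsubsection*{Step 1: Claim plans} In a \emph{claim plan}, the players independently draw pairs $(x_i,z_i)$, where $z_i$ is the largest attack that Player $i$ will try to match. After seeing $y$, Player $i$ claims $b_i\triangleq y_i\,I\{y_i\le z_i\}$, where $I$ is the indicator function. Let $D_i\triangleq D(x_i,b_i)$. If $\sum_iD_i\le0$, set $\bar x=b$. Otherwise, set $\bar x_i=\min(x_i,b_i)$ for all $i$. In both cases \eqref{eq:feasible} holds and $D(x_i,\bar x_i)\le D_i$.

\subsubsection*{Step 2: Shading} Fix $\delta\in(0,\frac16]$, $p_i\in(0,1]$, and $M_i>0$. Let $z_i$ be uniform on $[0,M_i]$ with probability $p_i$ and zero otherwise, and let $x_i=(1-\delta)z_i$. For every fixed $y$,
\begin{gather}
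D_i\le\delta M_i,\qquad \Prb(D_i>0)\le\delta,\label{eq:small}\\
\Prb(D_i\le-\beta M_i/8)\ge p_i/4.\label{eq:idle}
\end{gather}
Indeed, $D_i>0$ requires $x_i<y_i\le z_i$, and $z_i-x_i\le\delta M_i$. This gives \eqref{eq:small}. For \eqref{eq:idle}, consider the event $z_i\in[M_i/4,M_i/2)$ if $y_i\ge M_i/2$, and the event $z_i\ge3M_i/4$ if $y_i<M_i/2$. On either event, $x_i-b_i\ge M_i/8$.

Suppose that, for some $\pi>0$,
\begin{equation}\label{eq:pi}
\Prb\Big(\sum_{j\ne i}D_j\le-\delta M_i\Big)\ge\pi\quad\text{for all $i$ and $y$}.
\end{equation}
Player $i$ wins if $y_i\le x_i$. It also wins if $y_i\le z_i$ and the event in \eqref{eq:pi} occurs, and that event is independent of $z_i$. With $\gamma\triangleq1/(1-\pi\delta)$, we obtain
\begin{align}
\Prb(\bar x_i\ge y_i)&\ge\pi\Prb(z_i\ge y_i)+(1-\pi)\Prb(x_i\ge y_i)\notag\\
&\ge p_i\Big(1-\frac{y_i}{\gamma(1-\delta)M_i}\Big).\label{eq:shade}
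\end{align}

\subsubsection*{Step 3: A common multiplier} Set
\begin{equation*}
\pi=\prod_j\frac{\min(1,X_j/X_A)}4,\quad \delta=\frac{\beta\min_jX_j}{8\max(2\max_jX_j,X_A)},
\end{equation*}
so that $1<\gamma<2$. Given a split $a$, take
$$B_i=\max(\gamma X_i,a_i),\quad p_i=\frac{\gamma X_i}{B_i},\quad M_i=\frac{2B_i}{\gamma(1-\delta)}.$$
Then $\E x_i=X_i$, $p_j\ge\min(1,X_j/X_A)$, and $\delta M_i\le\beta M_j/8$ for all $i,j$. The events in \eqref{eq:idle} hold for all $j\neq i$ with probability at least $\pi$, so \eqref{eq:pi} is satisfied. By \eqref{eq:shade}, this plan, which we call $P(a)$, has $\Prb(\bar x_i\ge y_i)\ge\ell_{\gamma X_i,a_i}(y_i)$ for all $i$ and $y$.

\subsubsection*{Step 4: The pact} Let $\hat a$ attain $W(\gamma X)$. Since $\hat a\ne0$, we have $W(\gamma X)>W(X)$. At every split other than $a^*$, use $P(\hat a)$. By \eqref{eq:tangent} for the budgets $\gamma X$, the players then receive at least $W(\gamma X)$ in total.

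At $a^*$, use $P(a^*)$ with probability $\alpha>0$, and otherwise use the status quo Lotto strategies without reinforcement. Player $i$ then receives at least
$$\phi_i\big[\alpha L(\gamma X_i,a_i^*)+(1-\alpha)L(X_i,a_i^*)\big]>\phi_iL(X_i,a_i^*),$$
because $a_i^*>0$. The adversary's status quo strategy holds the total to at most $\alpha\Phi+(1-\alpha)W(X)$, which is below $W(\gamma X)$ for small $\alpha$. For small $\varepsilon$, every $\varepsilon$-best response therefore chooses $a^*$.
\end{proof}

\section{Alliance Optimal Inefficient Reinforcement}

We now determine how large the gain can be. We do so first for each player, under an agreed division of the burden, and then for the alliance as a whole.

A \emph{schedule} is a vector $s\in\mathbb R^N$ with $\sum_is_i=0$ and $s_i>-\beta X_i$. A plan \emph{respects} $s$ if
$$\E D(x_i,\bar x_i)\le s_i\quad\text{for every $i$ and every fixed $y$}.$$
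The advance transfer \eqref{eq:advance} respects $s=(\beta\tau,-\beta\tau)$. The schedule $s=0$ describes pure mutual insurance, in which no player is subsidized on average, whatever the adversary does.

For $\beta<1$, define $\theta>0$ by $\cosh\theta=1/q$. For integers $m\ge1$, let
\begin{equation*}
\rho_m\triangleq\frac{\sinh((m-1)\theta/2)}{\sinh((m+1)\theta/2)},\qquad J_m\triangleq\frac{q(1+\rho_m)+m\beta}{4},
\end{equation*}
with $\rho_m\triangleq0$ if $\beta=1$. The \emph{effective budget} of a player with budget $X$ and scheduled aid $s$ is
\begin{equation*}
F(X,s)\triangleq\inf_{m\ge1}F_m(X,s),\quad F_m(X,s)\triangleq\frac{qX+m(\beta X+s)}{2J_m}.
\end{equation*}
Since $\rho_1=0$ and $0\le\rho_m<1$, we have
\begin{equation}\label{eq:Jbounds}
m\beta\le4J_m\le m .
\end{equation}
Hence $0<2(\beta X+s)\le F(X,s)\le F_1(X,s)=2(X+s)$.

\begin{theorem}\label{thm:effective}
Let $G$ be a game, $s$ a schedule, and $a$ a split. Write $\overline X_i=F(X_i,s_i)$.

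(i) For every plan that respects $s$ and every $\varepsilon>0$, the adversary has an allocation with $\E y_i=a_i$ such that
$$U_i\le\phi_i\big(L(\overline X_i,a_i)+\varepsilon\big)\quad\text{for all }i.$$

(ii) Suppose that $1/K\le X_i\le K$, $|s_i|\le K$, and $a_i\le K$ for all $i$. Let $\varepsilon_N(K)\triangleq14K^2\beta^{-1}\sqrt{(\ln N)/N}$. Then some plan that respects $s$ satisfies
\begin{equation}\label{eq:guarantee}
\Prb(\bar x_i\ge y_i)\ge\ell_{\overline X_i,a_i}(y_i)-\varepsilon_N(K)
\end{equation}
for all $i$ and all fixed $y$. In particular, whenever $\E y_i\le a_i$,
$$U_i\ge\phi_i\big(L(\overline X_i,a_i)-\varepsilon_N(K)\big).$$
\end{theorem}

Under these bounds, a large alliance with a schedule plays an ordinary coalitional Lotto game with budgets $F(X_i,s_i)$. In \cite{spm}, the corresponding budgets are $X+s$ for a recipient and $X+s/\beta$ for a donor. Their kink at $s=0$ is what makes small transfers unprofitable in a set of games of positive measure. We show in the proof of Theorem \ref{thm:optimal} that $F$ has no kink there, except for at most countably many $\beta$. Resources already flow in both directions, so a small net subsidy causes no further loss.

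\begin{proof}
Both bounds come from one quadratic maximization. Note that $\psi(x,u)$ is nonnegative, positively homogeneous, nondecreasing in $u$, and nonincreasing in $x$.

\subsubsection*{Step 1: Attack levels} For $t\in\mathbb R^m$, put $t_0=0$, $w_j=t_j-qt_{j-1}$, and
$$Q_m(t)\triangleq\sum_{j=1}^m(1-t_j)w_j=\sum_{j=1}^mw_j-\sum_{j=1}^mt_jw_j.$$
We claim that $\max Q_m=J_m$, and that the maximizer satisfies $0<t_1\le\dots\le t_m<1$ and
\begin{equation}\label{eq:weights}
w_j>0,\qquad\textstyle\sum_jw_j=2J_m,\qquad\sum_jt_jw_j=J_m.
\end{equation}
Since $\sum_jt_jw_j\ge\beta\sum_jt_j^2$, the function $Q_m$ is strictly concave. With $t_{m+1}=1$, its stationarity conditions are
$$2t_j-1=q(t_{j-1}+t_{j+1}-1),\qquad1\le j\le m.$$
They are solved by $t_j=\frac12$ if $\beta=1$, and otherwise by
$$t_j=\frac12+\frac{\sinh((2j-m-1)\theta/2)}{2\sinh((m+1)\theta/2)}.$$
These levels are ordered as claimed, so $w_j>0$. They have $\sum_jt_j=m/2$ and $t_m=(1+\rho_m)/2$, so
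$$\textstyle\sum_jw_j=\beta\sum_jt_j+qt_m=2J_m.$$
Stationarity along the ray through $t$ gives $\sum_jw_j=2\sum_jt_jw_j$. The claim follows.

\subsubsection*{Step 2: Upper bound} Fix $m$, the maximizer $t$, and $B>0$. Let $y^j=2Bt_j$. Suppose that $x,\bar x^1,\dots,\bar x^m$ are nonnegative scalar random variables with $\E x\le X$ and $\E D(x,\bar x^j)\le s$ for every $j$. We show that
\begin{equation}\label{eq:ladder}
\sum_{j=1}^m\frac{w_j}{2J_m}\Prb(\bar x^j\ge y^j)\le\frac{F_m(X,s)}{2B}.
\end{equation}
Let $\Delta_j=\min(x,y^j)-\min(x,y^{j-1})$. Then $\Delta_j\ge0$ and $\sum_j\Delta_j\le x$. Moreover,
$$2Bw_j=y^j-qy^{j-1}\le\psi(x,y^j)+q\Delta_j.$$
Since $\psi$ is nonnegative and nondecreasing in its second argument,
$$2Bw_j\,I\{\bar x^j\ge y^j\}\le\psi(x,\bar x^j)+q\Delta_j.$$
Sum over $j$, take expectations, and use $\E\psi(x,\bar x^j)\le\beta X+s$. The right side becomes at most $m(\beta X+s)+qX$, which proves \eqref{eq:ladder}.

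For a scalar budget $a$, define the \emph{ladder attack} as follows. Take $B=\max(F_m,a)$, where $F_m=F_m(X,s)$. With probability $1-a/B$, allocate zero. Otherwise, allocate $y^j$ with probability $w_j/(2J_m)$. By \eqref{eq:weights}, the mean allocation is $a$. If $\bar x^j$ is the final position against $y^j$, then by \eqref{eq:ladder} the defender wins with probability at most
\begin{equation}\label{eq:hold}
1-\frac aB+\frac{aF_m}{2B^2}=L(F_m,a).
\end{equation}

To prove (i), use independent ladder attacks. Against Player $i$, choose $m$ with $L(F_m(X_i,s_i),a_i)\le L(\overline X_i,a_i)+\varepsilon$. Let $\bar x^j$ be that player's final position when $y_i$ is set to $y^j$ and the other coordinates of $y$ remain random. The plan respects $s$, so $\E D(x_i,\bar x^j)\le s_i$, and \eqref{eq:hold} applies.

\subsubsection*{Step 3: A covering problem} We next show that ladder attacks are the only obstruction. Suppose that $c,\sigma\ge0$ satisfy
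\begin{equation}\label{eq:hyp}
qc+m\sigma\ge J_m\quad\text{for all }m\ge1.
\end{equation}
We claim that there is a measurable $\xi:[0,1]\to[0,1]$ such that, for all $y\in[0,1]$,
\begin{equation}\label{eq:profile}
\int_0^1\xi(v)\,dv\le c,\qquad\int_y^1\psi(\xi(v),y)\,dv\le\sigma.
\end{equation}
Letting $m\to\infty$ in \eqref{eq:hyp} gives $\sigma\ge\beta/4$. If $\beta=1$, then $\xi=0$ works, so assume $q>0$.

Let $T=\{(u,v):0\le u\le v\le1\}$, viewed as the set of intervals $[u,v]\subseteq[0,1]$. The intervals containing $y$ form a rectangle $R_y\subseteq T$ of area $y(1-y)$. Define
$$d(y)\triangleq\big(y(1-y)-\sigma\big)/q.$$
Since $\sigma\ge\beta/4$, we have $d(y)\le y(1-y)$. It suffices to find a measurable $h:T\to[0,1]$ with
\begin{equation}\label{eq:cover}
\int_Th\le c,\qquad\int_{R_y}h\ge d(y)\quad\text{for all }y\in[0,1].
\end{equation}
Indeed, set $\xi(v)=\int_0^vh(u,v)\,du$. For $v\ge y$ we have $\min(\xi(v),y)\ge\int_0^yh(u,v)\,du$. The second integral in \eqref{eq:profile} is therefore at most $y(1-y)-qd(y)=\sigma$.

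The functions $h:T\to[0,1]$ form a weakly compact subset of $L^2(T)$, and each constraint in \eqref{eq:cover} is weakly closed. We therefore need only treat finitely many points $y_1<\dots<y_n$. Partition $T$ according to which of these points an interval contains. Minimizing $\int_Th$ subject to the $n$ covering constraints is then a finite linear program, with one variable for each part. It is feasible, since $h=1$ meets the covering constraints. By duality, its value is
\begin{equation}\label{eq:dual}
\max_{\nu\in\mathbb R^n_{\ge0}}\ \sum_k\nu_kd(y_k)-\int_T\big(\nu[u,v]-1\big)^+du\,dv,
\end{equation}
where $\nu[u,v]$ is the sum of the $\nu_k$ with $y_k\in[u,v]$. We must show that this value is at most $c$.

We first reduce to integer $\nu$ by systematic sampling \cite{madow}, a standard way to prove integrality for interval systems. Let $S_k=\nu_1+\dots+\nu_k$, let $\omega$ be uniform on $[0,1)$, and put
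$$\nu'_k=\lfloor S_k+\omega\rfloor-\lfloor S_{k-1}+\omega\rfloor.$$
For each interval, $\nu'[u,v]$ has mean $\nu[u,v]$ and equals either the floor or the ceiling of this mean. The function $r\mapsto(r-1)^+$ is affine between consecutive integers. Hence the objective in \eqref{eq:dual} at $\nu$ is the expectation of the objective at $\nu'$.

Now let $\nu$ be integer. If $\nu=0$, the objective is $0\le c$. Otherwise, list the points with multiplicities $\nu_k$ as $t_1\le\dots\le t_m$. Then $(\nu[u,v]-1)^+$ counts the indices $j\ge2$ with $u\le t_{j-1}$ and $t_j\le v$. Its integral over $T$ is $\sum_{j\ge2}t_{j-1}(1-t_j)$. The objective thus equals
$$\frac{Q_m(t)-m\sigma}{q}\le\frac{J_m-m\sigma}{q}\le c,$$
by Step 1 and \eqref{eq:hyp}. This proves the claim.

\subsubsection*{Step 4: Lower bound} Step 3 balances aid in expectation. We now leave a little slack so that it also balances with high probability.

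Let $\sigma_i=\beta X_i+s_i$. By the definition of $F$, the pair $c=X_i/(2\overline X_i)$, $\sigma=\sigma_i/(2\overline X_i)$ satisfies \eqref{eq:hyp}. Let $\xi_i$ be the resulting function, and set
\begin{gather*}
\eta=\min\big(1,\,13K^2\beta^{-1}\sqrt{(\ln N)/N}\big),\\
B_i=\max(\overline X_i,a_i)\le4K,\qquad p_i=(1-\eta)\overline X_i/B_i.
\end{gather*}
Use the following claim plan. With probability $p_i$, Player $i$ draws $v_i$ uniformly from $[0,1]$ and sets
$$z_i=2B_iv_i,\qquad x_i=2B_i\xi_i(v_i)+e_i.$$
Otherwise, $z_i=0$ and $x_i=e_i$. By \eqref{eq:profile}, $\E[x_i-e_i]\le(1-\eta)X_i$, so we can choose the constant $e_i\in[0,X_i]$ to make $\E x_i=X_i$.

Fix $y$. Since $\psi(x,0)=0$ and $\psi$ is homogeneous and nonincreasing in $x$, \eqref{eq:profile} gives
$$\E\psi(x_i,b_i)\le2B_ip_i\frac{\sigma_i}{2\overline X_i}=(1-\eta)\sigma_i.$$
This also holds when $y_i>2B_i$, since then $b_i=0$. Hence $\E D_i\le s_i-\eta\sigma_i$. In particular, the plan respects $s$, and
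$$\textstyle\sum_i\E D_i\le-\eta\beta X_\Sigma\le-\eta\beta N/K.$$
If $\eta=1$, then \eqref{eq:guarantee} is trivial, because $\ell_{\overline X_i,a_i}\le1$. Suppose $\eta<1$. The $D_i$ are independent and satisfy $|D_i|\le\max(x_i,b_i)\le9K$, so Hoeffding's inequality \cite{hoeffding} gives
$$\Prb\Big(\sum_iD_i>0\Big)\le\exp\Big(-\frac{\eta^2\beta^2N}{162K^4}\Big)\le\frac1N.$$
Outside this event, every claim is met. Therefore
$$\Prb(\bar x_i\ge y_i)\ge\Prb(z_i\ge y_i)-\tfrac1N\ge\ell_{\overline X_i,a_i}(y_i)-\eta-\tfrac1N.$$
Since $\eta+1/N\le\varepsilon_N(K)$, this proves \eqref{eq:guarantee}.
\end{proof}

We now drop the schedule and optimize over all pacts. The \emph{alliance value} $V(G)$ is the supremum over pacts of the infimum of $\sum_iU_i$ over the adversary's responses. Define
\begin{equation*}
\Gamma(\beta)\triangleq F(1,0)=\inf_{m\ge1}\Gamma_m,\qquad\Gamma_m\triangleq\frac{2(q+m\beta)}{q(1+\rho_m)+m\beta}.
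\end{equation*}

\begin{theorem}\label{thm:optimal}
Let $\beta\in(0,1]$ and $\Gamma=\Gamma(\beta)$.

(i) Every game satisfies $V(G)\le\Phi L(\Gamma X_\Sigma,X_A)$.

(ii) There is a number $\kappa=\kappa(\beta)\in[0,1)$, positive for all but countably many $\beta$, with the following property. If $X_A\le KN$ and, for all $i$,
$$1/K\le X_i\le K,\qquad|\phi_iX_\Sigma/\Phi-X_i|\le\kappa X_i,$$
then $V(G)\ge\Phi\big(L(\Gamma X_\Sigma,X_A)-\varepsilon_N(2K^3)\big)$.

(iii) We have $1<\Gamma(\beta)\le1+2\sqrt\beta$ and $\Gamma(1)=2$. As $\beta\to0$,
$$\Gamma(\beta)=1+\Big(1+\frac{\ln(1+\sqrt2)}{\sqrt2}\Big)\sqrt\beta+O(\beta).$$
\end{theorem}

For comparison, advance transfers never yield more than $\Phi L(X_\Sigma,X_A)$, even without loss. This is because the adversary can split in proportion to the valuations, and $L$ is concave in its first argument. In the games of part (ii), a sufficiently large alliance with reinforcement at efficiency $\beta$ thus outperforms one with perfectly efficient advance transfers. The endpoint $\Gamma(1)=2$ agrees with the doubling of a weak defender's payoff under perfect scouting \cite{scouts}.

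The square root has a simple source. Defeats by a margin below $\delta$ have probability of order $\delta$, but reversing them costs only order $\delta^2$ per player. A supply of order $\beta$ therefore pays for a margin of order $\sqrt\beta$.

\begin{proof}
We treat the three parts in turn.

\subsubsection*{Part (i)} Fix a pact and $m\ge1$. The adversary chooses $a_i=\phi_iX_A/\Phi$, draws one ladder attack $y$ for the parameters $(X,s,a)=(X_\Sigma,0,X_A)$, and allocates $y_i=\phi_iy/\Phi$.

Let $k$ be an independent random index that equals $i$ with probability $\phi_i/\Phi$. Consider the scalar $\Phi x_k/\phi_k$, whose mean is at most $X_\Sigma$. Let $\bar x^j$ be the value of $\Phi\bar x_k/\phi_k$ when $y=y^j$. By homogeneity and \eqref{eq:feasible}, the expected net aid of this scalar pair is $\E\sum_iD(x_i,\bar x_i)\le0$. Thus \eqref{eq:hold} gives $\sum_iU_i\le\Phi L(\Gamma_mX_\Sigma,X_A)$. Now take the infimum over $m$.

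\subsubsection*{Part (ii)} Write $F_m(X,s)=\Gamma_mX+\lambda_ms$. By \eqref{eq:Jbounds}, the slope $\lambda_m=m/(2J_m)$ lies in $[2,2/\beta]$. We first find $m$ and $\kappa\in[0,\beta)$ such that
\begin{equation}\label{eq:affine}
F(X,s)=\Gamma X+\lambda_ms\quad\text{whenever }|s|\le\kappa X.
\end{equation}
If $\beta=1$, then $F(X,s)=2X+2s$, and we take $\kappa=\frac12$. If $\beta<1$, then $\Gamma_2<2$ and $\Gamma_m\to2$ as $m\to\infty$, so the infimum defining $\Gamma$ is attained. If it is attained at a unique $m$, then $g=\inf_{m'\ne m}\Gamma_{m'}-\Gamma$ is positive, and \eqref{eq:affine} holds with $\kappa=\beta\min(g,1)/2$. Otherwise, take $\kappa=0$. This last case occurs for at most countably many $\beta$. Indeed, the $\Gamma_m$ are real analytic on $(0,1)$, and they are pairwise distinct functions because $\Gamma_m\to1+1/m$ as $\beta\to0$.

Let $X_i'=\phi_iX_\Sigma/\Phi$ and $s_i=\Gamma(X_i'-X_i)/\lambda_m$. Since $\Gamma\le2\le\lambda_m$, we have $|s_i|\le\kappa X_i$. Thus $s$ is a schedule, and $\overline X_i=\Gamma X_i'$ by \eqref{eq:affine}. The split $a_i=\phi_iX_A/\Phi=X'_iX_A/X_\Sigma$ has $a_i\le2K^3$. Take the plan of Theorem \ref{thm:effective}(ii) for this split, and use it at every split. By scaling,
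$$\textstyle\sum_i\phi_i\,\ell_{\overline X_i,a_i}(y_i)=\Phi\,\ell_{\Gamma X_\Sigma,X_A}\big(\sum_iy_i\big).$$
The bound follows from \eqref{eq:guarantee} and $\E\sum_iy_i\le X_A$.

\subsubsection*{Part (iii)} At $t_j=j/(m+1)$ we have $w_j\ge1/(m+1)$, so $J_m\ge Q_m(t)\ge m/(2m+2)$. Hence
$$\Gamma_m=\frac{q+m\beta}{2J_m}\le1+m\beta+\frac qm.$$
The right side is convex in $m$ and is at most $1+2\sqrt\beta$ at both $m=\beta^{-1/2}$ and $m=\beta^{-1/2}+1$. An integer between these values gives the upper bound.

If $\beta=1$, every $\Gamma_m$ equals $2$. For $\beta<1$, let $r=(m+1)\theta/2$. Then $q\rho_m=1-\tanh\theta\coth r$, and so
\begin{equation}\label{eq:asym}
2\Big(1-\frac1{\Gamma_m}\Big)=\frac{(m-1)\beta+\tanh\theta\coth r}{1+(m-1)\beta}.
\end{equation}
This is positive and the infimum is attained, so $\Gamma>1$.

As $\beta\to0$, both $\theta$ and $\tanh\theta$ equal $\sqrt{2\beta}\,(1+O(\beta))$. Uniformly for $r$ in a compact subset of $(0,\infty)$, the right side of \eqref{eq:asym} is therefore
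$$\sqrt{2\beta}\,(r+\coth r)+O(\beta).$$
Its minimum over $m$ is thus $O(\sqrt\beta)$. At the minimizer, this forces first $(m-1)\beta=O(\sqrt\beta)$ and then $\coth r=O(1)$, so $r$ stays in such a compact set. The function $r+\coth r$ is smallest at $\sinh r=1$, where it equals $\sqrt2+\ln(1+\sqrt2)$. The available values of $r$ are spaced $\theta/2$ apart, so rounding changes \eqref{eq:asym} by $O(\beta)$. Solving for $\Gamma$ gives the expansion.
\end{proof}

Table \ref{tab:gamma} evaluates the formula. The optimal attack uses more levels as efficiency falls. At $\beta=\frac12$, a sufficiently strong adversary needs only two: it attacks every contest at either $0.8$ or $1.2$ times its mean allocation, with equal probability.

\begin{table}[h]
\centering
\caption{The multiplier $\Gamma$ and a minimizing number of levels $m$}
\label{tab:gamma}
\begin{tabular}{c|ccccc}
$\beta$ & $0.01$ & $0.1$ & $0.25$ & $0.5$ & $1$\\ \hline
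$m$ & $13$ & $5$ & $3$ & $2$ & $1$\\
$\Gamma(\beta)$ & $1.158$ & $1.468$ & $1.684$ & $1.875$ & $2$
\end{tabular}
\end{table}

\section{Alliance Size}

The lower bounds of the previous section are informative only for large $N$. We now ask how many members the square-root gain requires. Consider identical players, with $\phi_i=1$, $X_i=X$, and $X_A=Na$. Define their multiplier $\gamma_N$ by $V(G)=NL(\gamma_NX,a)$.

\begin{theorem}\label{thm:size}
For all $N\ge2$, $\beta\in(0,1]$, and $X,a>0$, the multiplier of $N$ identical players satisfies
$$\frac{\mu}{1792}\le\gamma_N-1\le2\mu,\qquad\mu\triangleq\min\big((N-1)\beta,\sqrt\beta\big).$$
\end{theorem}

We have not optimized the constants. Up to these constants, the gain grows linearly with the number of partners until there are $\beta^{-1/2}$ of them, and then levels off. Greater losses therefore call for larger alliances.

\begin{proof}
For the upper bound, Theorem \ref{thm:optimal} gives $\gamma_N\le\Gamma\le1+2\sqrt\beta$. Also, \eqref{eq:feasible} implies $\bar x_i\le x_i+\beta\sum_{j\ne i}x_j$. The right side is independent of $y$ and has mean at most $(1+(N-1)\beta)X$. By splitting evenly and playing the Lotto strategy against this budget, the adversary ensures $\gamma_N\le1+(N-1)\beta$.

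For the lower bound, let $n=N-1$. Take the shading plan from the proof of Theorem \ref{thm:mutual}, with $p_i=1$, a common scale $M_i=M$, and $\delta=\mu/128$. Fix $i$ and $y$. By \eqref{eq:idle}, the number of $j\ne i$ with $D_j\le-\beta M/8$ has mean at least $n/4$. It is at most $n$, so it is at least $n/8$ with probability at least $1/7$. By \eqref{eq:small} and Markov's inequality, $\sum_{j\ne i}D_j^+$ exceeds $14n\delta^2M$ with probability at most $1/14$. With probability at least $1/14$, we thus have
$$\sum_{j\ne i}D_j\le\Big(14\delta^2-\frac\beta{64}\Big)nM\le-\frac{\beta nM}{128}\le-\delta M.$$
Hence \eqref{eq:pi} holds with $\pi=1/14$, and $\gamma=1/(1-\pi\delta)\ge1+\mu/1792$.

Choose $B=\max(\gamma X,a)$ and $M=2B/(\gamma(1-\delta))$. The players jointly run this plan with probability $\gamma X/B$, and otherwise allocate nothing. Then $\E x_i=X$, and by \eqref{eq:shade} Player $i$ wins with probability at least $\ell_{\gamma X,a}(y_i)$. Using this plan at every split gives $V(G)\ge NL(\gamma X,a)$.
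\end{proof}

\section{Conclusion}

We studied lossy transfers that are sent after the attack is seen, under a binding pact and against an adversary that cannot redeploy. With this timing, no positive efficiency is too low for a mutually beneficial alliance among players who are all under attack. For large alliances of comparably sized players, we found the exact effective budgets under a schedule of expected aid. When budgets are also proportional to valuations, we found the optimum over all pacts, whose gain is of order $\sqrt\beta$. We have not determined the exact alliance value for fixed $N$, or its limit in games far from proportional, where pacts that respect no schedule may do better. The case of an adversary that can also redeploy remains open as well.

\end{document}
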